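# Local finiteness of junction times for regular extremals of analytic Caputo control problems with a first-order state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum principle for Caputo systems of order $\alpha\in(0,1)$ with running state constraints contains an unknown measure, carried by an unknown closed set of times. We describe both for nonlinear problems with real analytic data, in the interior of the time horizon. We assume that the Hamiltonian grows quadratically in the control, that the control stays inside the control set, and that the active constraints are independent and of first order. The measure then has a Hölder continuous density. If at most one constraint is active at a time, the entry, exit and touch times are locally finite. At each entry or exit, the constraint and the density vanish to the exact orders $\kappa+\alpha$ and $\kappa-\alpha$, with $\kappa$ an odd integer. For any number of affine constraints, the junction set is countable and the extremal is analytic outside it. The proof uses a family of holomorphic continuations of the extremal, which turns the nonlinear optimality system into an exact linear complementarity problem.

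**Keywords:** fractional optimal control; running state constraints; junction conditions; unique continuation; fractional obstacle problem

**Mathematics Subject Classification:** 26A33, 49K15, 49N60, 35R35

## 1. Introduction

Necessary conditions for fractional optimal control are now available in considerable generality. Maximum principles were obtained for singular Volterra equations in [2] and for Caputo systems with terminal constraints in [3]. Moon [1] treated Caputo systems with both terminal and running state constraints; see also [4].

A running constraint introduces a measure $d\theta$ into the adjoint equation. The maximum principle says only that this measure is nonnegative and carried by the contact set. It does not say whether $d\theta$ has a singular part, whether there are finitely many boundary arcs, or how the arcs join. These are the facts needed to solve the optimality system. In the example of [1, Section 6], the measure is approximated by finitely many atoms. A recent numerical treatment of such constraints uses sampled controls [5].

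For ordinary differential equations, junction conditions go back to [6] and earlier work. Hager [7] proved that the control and the multiplier are Lipschitz for first-order constraints, and [8] extended this to integral equations with regular kernels. Finiteness of the set of junction times is a hypothesis in the second-order and shooting theory of [9, 10]. This analysis rests on differentiating the constraint along the trajectory. The Caputo derivative has no pointwise chain rule. Moreover, the state depends on the whole past and the adjoint on the whole future, so one arc cannot be studied apart from the others.

The closest finiteness results come from potential theory. For the scalar integrator with cost $\int u^2$, the optimality system is locally an obstacle problem for the fractional Laplacian. With analytic data, finiteness results for its free boundary are due to Lewy [11] and to Deift, Kriecherbauer and McLaughlin [12] for $\alpha=1/2$. For general $\alpha$ they follow from Focardi and Spadaro [13]. These results concern one linear operator with constant coefficients. We know of no published result of this kind for nonlinear Caputo dynamics.

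In this paper we prove such a result for regular extremals of analytic problems (Assumption 3.2), at interior times. Theorem 5.1 and Corollary 5.1 give the following.

- The measure $d\theta$ has a Hölder continuous density.
- If at most one constraint is active at a time, the junction times are locally finite and obey the junction law (5.1). The dynamics, the cost and the constraint may all be nonlinear and time dependent.
- For any number of affine constraints, the junction set is countable. It can accumulate only where several constraints have a junction simultaneously, and the extremal is analytic outside it.

No strict complementarity or nondegeneracy of the junctions is assumed. We do not prove finiteness near simultaneous junctions.

The new tool is Lemma 4.1. From each real time $t$ we continue the state and the adjoint into the upper half-plane, by solving one Volterra equation along complex rays issuing from $t$. Two such continuations differ by an integral against $d\theta$ over the interval between their base points. This yields an exact linear equation for the multiplier. It also yields a holomorphic function whose imaginary part has a known sign on the real axis.

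The other ingredients adapt known ideas. Continuation by complex Volterra equations is in the spirit of Lewy's reflection method [14]. We exclude contact of infinite order by the positivity argument behind the local Hopf lemma of Baouendi and Rothschild [15]. Contact of finite order is treated with the extension of [16] and Almgren's frequency function, as in the scalar obstacle problem [17]. The Hölder estimate uses Simon's scaling method [18].

Section 2 contains preliminaries, and Section 3 formulates the problem. The representation results are in Section 4. The main result is stated in Section 5, illustrated in Section 6 and proved in Section 7. Section 8 concludes. Appendices A–C prove the auxiliary results.

## 2. Preliminaries on fractional calculus

We refer to [19] for background. The letters $c,C$ denote positive constants that may change from line to line. Inequalities between vectors are componentwise. We write $\Delta_hw=w(\cdot+h)-w$. A function is *flat* at $0$ if it is $O(|t|^N)$ for every $N$.

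**Definition 2.1.** Let $k(t)=t^{\alpha-1}/\Gamma(\alpha)$. For a function or a measure $w$ on $\mathbb R$, set
$$I_+^\alpha w(t)=\int_{r<t}k(t-r)\,w(dr),\qquad I_-^\alpha w(t)=\int_{r>t}k(r-t)\,w(dr).$$
The inverses $D_\pm^\alpha$ have symbols $(\pm i\xi)^\alpha$. The operator $\Lambda=D_-^\alpha D_+^\alpha$ has symbol $|\xi|^{2\alpha}$.

We use the following standard facts.

- $I^\alpha_\pm$ maps bounded functions with compact support into $C^\alpha$.
- For bounded or integrable $w$, the distributions $D_\pm^\alpha w$ and $\Lambda w$ are smooth where $w$ is smooth, and analytic where $w$ is analytic.
- $\Lambda w$ is $C^\sigma$ where $w$ is $C^{2\alpha+\sigma}$, for noninteger exponents.
- Off the origin, the kernel of $\Lambda$ is $-c|t|^{-1-2\alpha}$. Hence $\partial^N\Lambda w$ is defined by duality when $w=O(|t|^\gamma)$ with $\gamma<N+2\alpha$. It vanishes exactly when such a $w$ is a polynomial.

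**Lemma 2.1.** *Let $a\in C_c^\infty(\mathbb R)$, let $w$ be bounded with compact support, and let $0<h<1$. Then*
$$a\,I_+^\alpha\Delta_hw=I_+^\alpha(a\Delta_hw+R),$$
*where $R=0$ to the left of $\operatorname{supp}a$. On bounded intervals, $|R|\le Ch$ and $|R'|\le|a'\Delta_hw|+Ch$.*

*Proof.* Let $\mathsf b$ be the probability measure on $(0,1)$ proportional to $s^{\alpha-1}(1-s)^{-\alpha}ds$. By Fubini's theorem,
$$I_+^{1-\alpha}(aI_+^\alpha\Delta_hw)(t)=\int_{-\infty}^t\Big(\int a(r+s(t-r))\,\mathsf b(ds)\Big)\Delta_hw(r)\,dr .$$
Differentiation gives the identity with
$$R(t)=\int_{-\infty}^tK(t,r)\Delta_hw(r)\,dr,\qquad K(t,r)=\int s\,a'(r+s(t-r))\,\mathsf b(ds).$$
Here $K$ is smooth and $K(t,t)=\alpha a'(t)$. Moving the difference onto $K$, or onto $\partial_tK$, gives the bounds. □

**Lemma 2.2.** *Let $J\ni0$ be a bounded open interval and $0<\delta<1$. Suppose that*
$$|\partial_t^jL(t,r)|\le C_j|t-r|^{\delta-1-j}\qquad(t\ne r,\ j\ge0),\tag{2.1}$$
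*and that $|w(r)|\le C|r|^s$ with $s>0$. Then, for every $s'<s+\delta$, the function $\int_JL(t,r)w(r)\,dr$ is a polynomial plus $O(|t|^{s'})$ as $t\to0$.*

*Proof.* Decrease $s$ slightly so that $s+\delta\notin\mathbb Z$. Subtract from $L(\cdot,r)$ its Taylor polynomial of degree $\lfloor s+\delta\rfloor$ at $0$, whose coefficients are integrable against $w$. Estimate the terms separately for $|r|\le2|t|$, and use Taylor's formula for $|r|>2|t|$. Both contributions are $O(|t|^{s+\delta})$. □

## 3. State-constrained fractional optimal control problem

Let $\alpha\in(0,1)$ and $\beta\ge1$. Following [1], consider the problem

$$(\mathbf P)\qquad\text{minimize}\quad\int_0^T\frac{(T-t)^{\beta-1}}{\Gamma(\beta)}\,l(t,x,u)\,dt+\Phi(x(0),x(T))$$
subject to an endpoint constraint and to
$${}^CD_{0+}^\alpha x=f(t,x,u),\qquad u(t)\in U,\qquad G_i(t,x(t))\le0\quad(i=1,\dots,q).$$
The Hamiltonian is
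$$\mathcal H(t,x,p,u)=p\cdot f(t,x,u)+\lambda\frac{(T-t)^{\beta-1}}{\Gamma(\beta)}\,l(t,x,u).$$

**Assumption 3.1.** The set $U\subset\mathbb R^m$ is compact. The maps $f,l,G$ are of class $C^2$ for $t\in[0,T]$, $x\in\mathbb R^n$ and $u\in\mathbb R^m$.

**Definition 3.1.** An *extremal* consists of an admissible pair $(x,u)$ with $u$ measurable, a number $\lambda\ge0$, a function $p\in L^1(0,T)$ and bounded nondecreasing functions $\theta_i$, subject to three conditions.

(i) For some $x_0,\zeta\in\mathbb R^n$,
$$x=x_0+I_+^\alpha\mathfrak f,\qquad p=I_-^\alpha\mathfrak m,\tag{3.1}$$
where $\mathfrak f=f(t,x,u)$ and $\mathfrak m=\zeta\delta_T+\partial_x\mathcal H^\top dt+\partial_xG^\top d\theta$ on $[0,T]$, and both vanish elsewhere.

(ii) $\int G_i(t,x(t))\,d\theta_i=0$ for every $i$.

(iii) For a.e. $t$, the value $u(t)$ minimizes $\mathcal H(t,x(t),p(t),\cdot)$ on $U$.

These are the adjoint, slackness and minimum conditions of [1, Theorem 5.1] in integral form. We ask only that $p$ be integrable, since it is in general unbounded near $T$. Neither optimality nor transversality will be used.

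Let $\mathcal A(\tau)=\{i:G_i(\tau,x(\tau))=0\}$ be the active set. Let $\mathcal I(\tau)$ consist of those $i\in\mathcal A(\tau)$ for which $G_i(t,x(t))$ does not vanish identically near $\tau$. We call $\tau$ a *junction time* if $\mathcal I(\tau)\ne\emptyset$. This covers entry, exit and touch times, and all their accumulation points.

**Assumption 3.2.** The extremal is *regular at* $\tau\in(0,T)$. This means that there is $c>0$ such that (i)–(iii) hold for a.e. $t$ near $\tau$, and that (iv) holds.

(i) $\mathcal H(t,x(t),p(t),v)\ge\mathcal H(t,x(t),p(t),u(t))+c|v-u(t)|^2$ for all $v\in U$.

(ii) $\operatorname{dist}(u(t),\partial U)\ge c$.

(iii) Along the extremal, $\big|\sum_{i\in\mathcal A(\tau)}\xi_i\,\partial_xG_i\,\partial_uf\big|\ge c|\xi|$ for all $\xi$.

(iv) The maps $f,l,G$ are real analytic near $\{(\tau,x(\tau))\}\times U$.

**Remark 3.1.** Condition (i) holds when $U$ is convex, $f$ is affine in $u$, $l$ is strongly convex in $u$, and $\lambda>0$. Condition (iii) is the usual independence condition for first-order constraints.

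Near $\tau$ we discard the inactive constraints, whose measures vanish there, and write
$$y(t)=-G(t,x(t)),\qquad g(t)=\partial_xG(t,x(t)),\qquad\mu=d\theta .$$
The following result is proved in Appendix A.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\delta<\min(\alpha,1/2)$. Near $\tau$, the functions $u$ and $p$ have $C^\delta$ representatives, and*
$$|\mu|([t-\rho,t+\rho])\le C\rho^{1-\alpha+\delta}.\tag{3.2}$$

It follows that $\partial_u\mathcal H=0$ and $\partial_u^2\mathcal H>0$ near $\tau$. By the implicit function theorem, $u$ is an analytic function of $(t,x,p)$. Substituting it into $f$ and $\partial_x\mathcal H^\top$ gives analytic maps $F(t,x,p)$ and $E(t,x,p)$. The matrix
$$M(t)=-g\,\partial_pF\,g^\top=g\,\partial_uf\,(\partial_u^2\mathcal H)^{-1}\partial_uf^\top g^\top\tag{3.3}$$
is symmetric, positive definite and of class $C^\delta$.

## 4. Representation results

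Translate time so that $\tau=0$, and put $w=(x,p)$. This section and Sections 7.1–7.3 use only the following properties.

**(H)** Equations (3.1) hold with a bounded function $\mathfrak f$ and a finite measure $\mathfrak m$, both compactly supported. Near $0$,
$$\mathfrak f=F(t,w),\qquad\mathfrak m=E(t,w)\,dt+g^\top\mu,\qquad y\ge0,\quad\mu\ge0,\quad y\cdot\mu=0.$$
The maps $F,E,G$ are analytic, (3.2) holds, and $M=-g\,\partial_pF\,g^\top$ is symmetric and positive definite.

Let $\Omega=\{z:|z|<\ell,\ \operatorname{Im}z>0\}$ with $\ell$ small, and let $\omega=e^{-i\pi\alpha}$. Complex powers, including those in $k$, are taken with argument in $[0,\pi]$.

**Lemma 4.1.** *Assume* (H). *For $|t|<\ell$ there are functions $Y(t,\cdot)$, holomorphic in $\Omega$ and continuous on $\overline\Omega$, such that $Y(t,t)=y(t)$ and*
$$Y(t',z)-Y(t,z)=\int_t^{t'}\Upsilon(r,z)\,\mu(dr)\qquad(z\in\Omega).\tag{4.1}$$
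*The matrix $\Upsilon(r,\cdot)$ is holomorphic in $\Omega$ and continuous on $\overline\Omega\setminus\{r\}$. Uniformly in $r$ and $z$,*
$$\Upsilon(r,z)=\omega M(r)\frac{(z-r)^{2\alpha-1}}{\Gamma(2\alpha)}+O(|z-r|^{2\alpha-1+\delta}).\tag{4.2}$$
*If $\mu=0$ near $0$, then $w$ is analytic near $0$.*

*Proof. Step 1: the continuations.* Define
$$W^0(t,z)=\Big(x_0+\int_{r<t}k(z-r)\mathfrak f(r)\,dr,\ \ -\omega\int_{r>t}k(z-r)\,\mathfrak m(dr)\Big).$$
For $r>t$ we have $-\omega k(t-r)=k(r-t)$, so $W^0(t,t)=w(t)$. The function $W^0(t,\cdot)$ is holomorphic in $\Omega$ and is bounded in $C^\delta(\overline\Omega)$ uniformly in $t$. To see the bound, compare $z$ and $z'$, split the integrals at $|r-z|=2|z-z'|$, and use (3.2).

Put $\mathcal F=(F,\omega E)$ and
$$\mathcal V_t\phi(z)=\int_t^zk(z-s)\phi(s)\,ds=(z-t)^\alpha\int_0^1k(1-s)\,\phi(t+s(z-t))\,ds .$$
For every $e>-1$, the bound $|\phi|\le|\cdot-t|^e$ on a segment issuing from $t$ implies $|\mathcal V_t\phi|\le C_e|\cdot-t|^{e+\alpha}$ there. For small $\ell$, the contraction principle therefore gives a solution of
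$$W(t,\cdot)=W^0(t,\cdot)+\mathcal V_t\big[\mathcal F(\cdot,W(t,\cdot))\big]\tag{4.3}$$
which is holomorphic in $\Omega$, continuous on $\overline\Omega$ and close to $w(0)$. It satisfies
$$|W(t,z)-w(t)|\le C|z-t|^\delta.\tag{4.4}$$
Write $W=(X,P)$ and set $Y(t,z)=-G(z,X(t,z))$.

*Step 2: the kernel.* Let $S(t)$ be the $2n\times q$ matrix with blocks $0$ and $\omega g(t)^\top$. Define $\Psi=(\Psi_X,\Psi_P)$ by the linear equation
$$\Psi(t,\cdot)=k(\cdot-t)S(t)+\mathcal V_t\big[\partial_w\mathcal F(\cdot,W(t,\cdot))\,\Psi(t,\cdot)\big].$$
Its Neumann series converges. By (4.4), the first two terms give
$$\Psi_X(t,z)=\omega\,\partial_pF(t,w(t))\,g(t)^\top\frac{(z-t)^{2\alpha-1}}{\Gamma(2\alpha)}+O(|z-t|^{2\alpha-1+\delta}).$$
Hence $\Upsilon(t,z)=-\partial_xG(z,X(t,z))\Psi_X(t,z)$ satisfies (4.2).

*Step 3: moving the base point.* Let $t'=t+h$ with $h>0$, and let $Z=W(t',\cdot)-W(t,\cdot)$. Cauchy's theorem on the triangle with vertices $t,t',z$ gives
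$$\mathcal V_t\phi(z)-\mathcal V_{t'}\phi(z)=\int_t^{t'}k(z-r)\phi(r)\,dr.$$
Subtracting the two equations (4.3), we obtain
$$\begin{aligned}Z(z)={}&\mathcal V_t\big[\mathcal F(\cdot,W(t',\cdot))-\mathcal F(\cdot,W(t,\cdot))\big](z)+\int_t^{t'}k(z-r)S(r)\,\mu(dr)\\&+\int_t^{t'}k(z-r)\big[\mathcal F(r,w(r))-\mathcal F(r,W(t',r))\big]\,dr .\end{aligned}\tag{4.5}$$
The last bracket is $O(h^\delta)$ by (4.4). Both integrals are $O(h^\delta)$ on $\overline\Omega$, so $\sup|Z|\le Ch^\delta$. In particular, $\Psi(t,z)$ and $\Upsilon(t,z)$ are continuous in $t$ for $z\in\Omega$.

Fix $z\in\Omega$, and allow the constants to depend on $z$. Put $\mu_h=\mu((t,t'])$. For $s$ on the segment $(t,z]$ and $r\in[t,t']$, we have $|s-r|\ge\operatorname{Im}s\ge c|s-t|$. Consequently,
$$|k(s-r)|\le C|s-t|^{\alpha-1},\qquad|k(s-r)-k(s-t)|\le Ch^\delta|s-t|^{\alpha-\delta-1}.$$
At the point $s$, the two integrals in (4.5) thus add up to
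$$k(s-t)S(t)\mu_h+O\big(h^\delta(h+|\mu_h|)\,|s-t|^{\alpha-\delta-1}\big).$$
The first bracket in (4.5) equals $(\partial_w\mathcal F(\cdot,W(t,\cdot))+O(h^\delta))Z$. For small $\ell$, the resulting linear equation is a contraction on the segment in the norm $\sup|s-t|^{1+\delta-\alpha}|\cdot|$. Therefore, uniformly in $t$,
$$Z(z)=\Psi(t,z)\mu_h+O\big(h^\delta(h+|\mu_h|)\big).$$
The increment of $Y$ satisfies the same formula with $\Upsilon$ in place of $\Psi$. Summing over partitions whose mesh tends to zero proves (4.1), together with its analogue for $W$.

If $\mu=0$ near $0$, then $W(t,\cdot)$ does not depend on $t$ there. Its boundary values $W(t,t)=w(t)$ are real, so $w$ is analytic by the Schwarz reflection principle. □

**Lemma 4.2.** *Assume* (H). *Let $J=(-a,a)$ with $a$ small, and set $y=0$ outside $J$. In the sense of distributions on $J$,*
$$\Lambda y=M(t)\mu+\int_JL(t,r)\,\mu(dr)+b(t),\tag{4.6}$$
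*where $b$ is smooth and $L$ satisfies* (2.1).

*Proof.* On the square $|t|,|\eta|<a$, define $\tilde y(t+i\eta)=Y(t,t+i\eta)$ for $\eta\ge0$, and $\tilde y(\bar z)=\overline{\tilde y(z)}$. This function is continuous and extends $y$. By (4.1),
$$\bar\partial\tilde y=\tfrac12\Upsilon(t,t+i\eta)\,\mu(dt)\,d\eta\qquad(\eta>0),$$
and the reflected formula holds for $\eta<0$. By continuity, the real axis contributes nothing to $\bar\partial\tilde y$.

By (3.2) and (4.2), the total variation of $\bar\partial\tilde y$ on a disc of radius $\rho$ is $O(\rho^{1-\alpha+\delta+\min(2\alpha,1)})$. The exponent exceeds $1$, so the Cauchy transform of $\bar\partial\tilde y$ is bounded and continuous. It differs from $\tilde y$ by a holomorphic function. On the real line it equals
$$y^\sharp(t)=\frac1\pi\operatorname{Re}\int_J\int_0^a\frac{\Upsilon(r,r+i\eta)}{t-r-i\eta}\,d\eta\,\mu(dr).$$
Thus $\Lambda(y-y^\sharp)$ is smooth in $J$.

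By (4.2),
$$\Upsilon(r,r+i\eta)=-iM(r)\frac{\eta^{2\alpha-1}}{\Gamma(2\alpha)}+\Upsilon_1(r,\eta),\qquad|\Upsilon_1|\le C\eta^{2\alpha-1+\delta}.$$
The first term contributes $K_0*(M\mu)$ to $y^\sharp$, where
$$K_0(s)=\frac1{\pi\Gamma(2\alpha)}\int_0^a\frac{\eta^{2\alpha}\,d\eta}{s^2+\eta^2},\qquad\widehat{K_0}(\xi)=\frac1{\Gamma(2\alpha)}\int_0^a\eta^{2\alpha-1}e^{-\eta|\xi|}\,d\eta .$$
The function $|\xi|^{2\alpha}\widehat{K_0}-1$ decays exponentially. Hence $\Lambda K_0$ is the Dirac mass plus a smooth function.

The second term contributes the kernel
$$L(t,r)=\frac1\pi\operatorname{Re}\int_0^a\Upsilon_1(r,\eta)\,\Lambda_t\big[(t-r-i\eta)^{-1}\big]\,d\eta .$$
From $(s-i\eta)^{-1}=i\int_0^\infty e^{-(\eta+is)\xi}d\xi$ we get $|\partial_s^j\Lambda(s-i\eta)^{-1}|=C_j|s-i\eta|^{-1-2\alpha-j}$. Integration in $\eta$ gives (2.1). □

**Remark 4.1.** The coefficients in (4.6) depend on the extremal. What matters is that $L(\cdot,r)$ is smooth away from $r$, however irregular the contact set may be.

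## 5. Main result: the junction structure of (P)

**Theorem 5.1.** *Let Assumption 3.1 hold, and let an extremal be regular at $\tau\in(0,T)$.*

(i) *Multiplier: Near $\tau$, the function $\theta$ has a Hölder continuous derivative. If $\theta'=0$ near $\tau$, then $x,u,p$ are analytic near $\tau$.*

(ii) *Unique continuation: The function $t\mapsto\big(G_i(t,x(t)),\theta_i'(t)\big)_{i\in\mathcal A(\tau)}$ either vanishes identically near $\tau$ or has no zero in a punctured neighborhood of $\tau$.*

(iii) *One active constraint: Suppose that $\mathcal A(\tau)=\mathcal I(\tau)=\{i\}$. Then $\tau$ is an isolated junction time, of one of two kinds.*

- *At a touch time, $G_i<0$ and $\theta'=0$ on both sides of $\tau$.*
- *At an entry or exit time, $G_i=0$ on one side and $G_i<0$ on the other. There are an odd integer $\kappa\ge1$ and a constant $A>0$ such that, as $t\to\tau$,*
$$-G_i(t,x(t))\sim\frac{A\,|t-\tau|^{\kappa+\alpha}}{\Gamma(\kappa+\alpha+1)},\qquad M(\tau)\,\theta_i'(t)\sim\frac{A\,|t-\tau|^{\kappa-\alpha}}{\Gamma(\kappa-\alpha+1)}.\tag{5.1}$$
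*The first relation holds on the interior arc and the second on the boundary arc.*

(iv) *Several active constraints: Suppose that each $G_i$ with $i\in\mathcal A(\tau)\setminus\mathcal I(\tau)$ is affine, meaning that $G_i=c_i\cdot x-\psi_i(t)$ with a constant vector $c_i$. If $\mathcal I(\tau)=\emptyset$, then $x,u,p,\theta$ are analytic near $\tau$. Otherwise $\mathcal I(t)\subsetneq\mathcal I(\tau)$ for all $t\ne\tau$ near $\tau$.*

**Corollary 5.1.** *Let Assumption 3.1 hold, and let the extremal be regular at every time in $(0,T)$.*

(a) *If at most one constraint is active at each time, then every compact subinterval of $(0,T)$ contains finitely many junction times. If, in addition, no constraint is active at $0$ or $T$, the contact set is a finite union of intervals and points.*

(b) *If all $q$ constraints are affine, then the set of junction times is closed in $(0,T)$ and countable, and its $q$-th derived set in $(0,T)$ is empty. On the rest of $(0,T)$, the functions $x,u,p,\theta$ are analytic.*

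*Proof.* The junction set is closed, so (a) follows from Theorem 5.1(iii). By (iv), every accumulation point of $\{t:|\mathcal I(t)|\ge j\}$ satisfies $|\mathcal I|\ge j+1$, for $j\ge1$. This gives (b). □

## 6. Examples

**Example 6.1.** The problem of [1, Section 6] has
$${}^CD^\alpha_{0+}x_1=x_2,\qquad{}^CD^\alpha_{0+}x_2=u,\qquad l=u^2/2,\qquad x_2\le0,$$
with fixed endpoints and an interval $U$. Take an extremal with $\lambda=1$, and an open subinterval of $(0,T)$ on which the control stays away from its bounds. Assumption 3.2 holds there, with $M(t)=\Gamma(\beta)(T-t)^{1-\beta}$.

On this subinterval the extremal has locally finitely many arcs and is analytic on each. The multiplier has no atoms, and its density vanishes at the junctions according to (5.1). The same conclusions hold if analytic nonlinear functions of $(t,x)$ are added to the dynamics and to $l$.

**Example 6.2.** Every odd $\kappa$ occurs, and analyticity cannot be replaced by smoothness. Let $0\le\chi\in C_c^\infty(0,T)$ equal $1$ near $\tau$, and put
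$$y=\chi\frac{(t-\tau)_+^{\kappa+\alpha}}{\Gamma(\kappa+\alpha+1)},\qquad\mu=\chi\frac{(\tau-t)_+^{\kappa-\alpha}}{\Gamma(\kappa-\alpha+1)},\qquad e=D_+^\alpha y-I_-^\alpha\mu .$$
The function $e$ is smooth and equals $(t-\tau)^\kappa/\kappa!$ near $\tau$. Consider $f=u$, $G=x$, $l=u^2/2+eu$, $\beta=1$ and $x(0)=0$, with $U$ a large interval. Then
$$x=-y,\qquad u=-D_+^\alpha y,\qquad p=I_-^\alpha\mu,\qquad\theta'=\mu$$
is an extremal with an exit time of order $\kappa$.

Now add infinitely many such examples, with disjoint cutoffs accumulating at an interior time and with rapidly decreasing positive coefficients. This gives a strictly convex problem with $C^\infty$ data whose junction times accumulate.

## 7. Proof of Theorem 5.1

Let $\tau=0$. By Theorem 3.1, (H) holds.

### 7.1. Proof of Theorem 5.1(i): the density

Under the dilation $t\mapsto\rho t$, the Hölder seminorm of $M$ and the constants in (2.1) are multiplied by $\rho^\delta$. The part of the integral in (4.6) with $|r|\ge2\rho$ is smooth for $|t|\le\rho$. For small $\rho$, Lemma C.1 therefore applies and gives
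$$y\in C^{2\alpha+\sigma},\qquad\mu\in C^\sigma\qquad\text{near }0$$
for some $\sigma>0$. The statement on analyticity is part of Lemma 4.1. From now on $\mu$ denotes the density, and we shrink $J$ so that this regularity holds on $\overline J$.

### 7.2. Contact of infinite order

**Proposition 7.1.** *If $y$ and $\mu$ are flat at $0$, then both vanish near $0$.*

*Proof.* Let $\mathbf 1=(1,\dots,1)^\top$, $v=M(0)^{-1}\mathbf 1$ and $\mathcal Y(z)=v\cdot Y(0,z)$. Use (4.1) between $0$ and $t$, and let $z$ tend vertically to $t$. This gives
$$\mathcal Y(t)=v\cdot y(t)-\int_0^tv^\top\Upsilon(r,t)\mu(r)\,dr .\tag{7.1}$$
Hence $\mathcal Y$ is flat on the real axis. Apply the maximum modulus principle to $\mathcal Y(z)/(z+i\epsilon)^N$ and let $\epsilon\downarrow0$. This shows that $\mathcal Y$ is flat in $\overline\Omega$.

For real $t\ne r$, on either side of $r$, (4.2) gives
$$-\operatorname{Im}\big(v^\top\Upsilon(r,t)\big)=\frac{\sin\pi\alpha}{\Gamma(2\alpha)}|t-r|^{2\alpha-1}\big(\mathbf 1^\top+o(1)\big)\qquad(r,t\to0).$$
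By (7.1), there is $a_1>0$ such that $t\operatorname{Im}\mathcal Y(t)\ge0$ on $[-a_1,a_1]$. Equality at $t\ne0$ forces $\mu=0$ between $0$ and $t$.

The imaginary part of
$$\mathcal Y(z)-\frac1\pi\int_{-a_1}^{a_1}\frac{\operatorname{Im}\mathcal Y(t)}{t-z}\,dt$$
tends to zero on $(-a_1,a_1)$. By reflection, this function is holomorphic near $0$. Expand it along the imaginary axis, where $|t-z|\ge|t|$. Since $\mathcal Y$ is flat, the $j$-th Taylor coefficient is $-\pi^{-1}\int t^{-j-1}\operatorname{Im}\mathcal Y\,dt$. For even $j$ the integrand is nonnegative, so Cauchy's estimates give
$$\int_{-a_1}^{a_1}|t|^{-j-1}|\operatorname{Im}\mathcal Y(t)|\,dt\le C^{j+1}.$$
Letting $j\to\infty$, we find $\operatorname{Im}\mathcal Y=0$ for $|t|<1/C$. Thus $\mu=0$ near $0$. By Lemma 4.1, $y$ is analytic near $0$. Being flat, it vanishes there. □

### 7.3. Proof of Theorem 5.1(ii): contact of finite order

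Suppose that $(y,\mu)$ does not vanish identically near $0$. Define
$$Q(r)=\sup_{|t|\le r}\big(|y(t)|+r^{2\alpha}|\mu(t)|\big),\qquad\gamma=\liminf_{r\downarrow0}\frac{\log Q(r)}{\log r}.\tag{7.2}$$
By Proposition 7.1, $\gamma<\infty$. Entire solutions and the discrete set $\Sigma(M)$ are defined in Appendix B.

**Proposition 7.2.** *For every sequence $r_j\downarrow0$, a subsequence of*
$$\big(y(r_j\,\cdot),\ r_j^{2\alpha}\mu(r_j\,\cdot)\big)/Q(r_j)$$
*converges locally uniformly to a nonzero homogeneous entire solution of degree $\gamma$.*

*Proof.* Choose $\epsilon>0$ with $\Sigma(M(0))\cap[\gamma-\epsilon,\gamma+\epsilon]\subset\{\gamma\}$. Set
$$\phi(r)=r^{-\gamma}Q(r),\qquad\phi^*(r)=\max_{0<s\le a}\phi(s)\min(s/r,r/s)^\epsilon .$$
By the definition of $\gamma$, the function $\phi(r)$ is $O(r^{-\epsilon/2})$ but is not $O(r^\epsilon)$. The maximum is therefore attained. Also $\phi^*(r)\ge cr^\epsilon$.

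*Step 1: compactness.* Let $(y_j,\mu_j)$ be the rescaled pair, divided by $r_j^\gamma\phi^*(r_j)$ in place of $Q(r_j)$. Its size function (7.2) satisfies
$$Q_j(s)\le\max(s^{\gamma-\epsilon},s^{\gamma+\epsilon})\qquad(s\le a/r_j).\tag{7.3}$$
It solves (4.6) with the matrix $M(r_jt)$ and a kernel whose constants are $O(r_j^\delta)$. Fix an integer $N>\gamma+\epsilon+2$. The $N$-th derivative of the rescaled smooth term tends to zero locally uniformly.

Fix $R>1$. Cut $y_j$ and $\mu_j$ off outside $(-2R,2R)$, and move the resulting tails into the smooth term. By (7.3), the $N$-th derivative of this term is bounded on $(-R,R)$. By the equation, the term is also bounded as a distribution there. It is therefore bounded in $C^N$.

Lemma C.1 now gives uniform Hölder bounds on $(-R/4,R/4)$. A subsequence converges locally uniformly to an entire solution for $M(0)$ that satisfies (7.3). By Lemma B.1(i), the limit is homogeneous of degree $\gamma$. Consequently,
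$$\phi(sr_j)/\phi^*(r_j)\to c_0\quad\text{locally uniformly in }s>0,\tag{7.4}$$
for a constant $c_0\in[0,1]$.

*Step 2: the limit is nonzero.* Let $s_j$ attain the maximum that defines $\phi^*(r_j)$. Suppose that $s_j$ stays away from $0$ along a subsequence. Then $\phi^*(r_j)\le Cr_j^\epsilon$, and so $\phi(s)\le Cs^\epsilon$ for all $s\ge r_j$. Letting $j\to\infty$ gives $\phi(s)=O(s^\epsilon)$, which is false. Hence $s_j\to0$.

The triangle inequality for $|\log(s/r)|$ gives $\phi^*(s_j)=\phi(s_j)$. Applying (7.4) to the sequence $s_j$, we obtain $\phi(2^{\pm1}s_j)/\phi(s_j)\to1$ along a subsequence. If $s_j/r_j\notin[1/2,2]$, moving $s_j$ toward $r_j$ by a factor of two would multiply the maximized quantity by $2^\epsilon(1+o(1))$. This is impossible.

Thus $s_j/r_j\in[1/2,2]$ for large $j$. Since $\phi(s_j)\ge\phi^*(r_j)$, (7.4) gives $c_0=1$. The two normalizations are therefore asymptotically equal, and the limit is nonzero. □

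By Lemma B.1(i), a nonzero homogeneous pair vanishes neither at $1$ nor at $-1$. Hence $(y,\mu)$ cannot vanish along a sequence $\pm r_j\to0$. This proves (ii).

### 7.4. Proof of Theorem 5.1(iii): the junction law

If $i\in\mathcal I(t)$, then $y_i(t)=0$ and $t$ is a limit of times at which $y_i>0$. By continuity of $\mu$,
$$i\in\mathcal I(t)\quad\Longrightarrow\quad y_i(t)=\mu_i(t)=0 .\tag{7.5}$$
With one active constraint, (ii) and (7.5) show that $0$ is an isolated junction time. On each side of $0$, either $y>0$ or $y\equiv0$. If $y>0$ on both sides, we have a touch time.

Otherwise, since the form of (4.6) is preserved by $t\mapsto-t$, we may suppose that $y=0$ on the left and $\mu=0$ on the right. Section 7.1 then gives $\gamma>2\alpha$. Let $\chi$ be a cutoff with small support that equals $1$ near $0$. Put
$$\varphi=I_-^\alpha\big(\Lambda(\chi y)-\chi M\mu\big)=D_+^\alpha(\chi y)-I_-^\alpha(\chi M\mu).$$
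The first term on the right vanishes for $t<0$, and the second vanishes for $t>0$. Hence, near $0$,
$$y=I_+^\alpha(\mathbb 1_{t>0}\,\varphi),\qquad I_-^\alpha(\chi M\mu)=-\varphi\quad\text{for }t<0.\tag{7.6}$$

We have $\mu=O(|t|^{\gamma-2\alpha-\epsilon})$ for every $\epsilon>0$. Apply Lemma 2.2 first to the integral in (4.6), and then to the kernel of $I_-^\alpha$. It follows that $\varphi$ is a polynomial plus $O(|t|^{\gamma-\alpha+\delta/2})$.

Every limit in Proposition 7.2 has $\mu(1)=0$ and $y(-1)=0$. It therefore has $y(1)>0$ and $\mu(-1)>0$. In particular, $y(r)$ is comparable to $Q(r)$. By (7.2) and (7.6), the first nonzero term of the polynomial must have degree exactly $\kappa=\gamma-\alpha$. Write $\varphi\sim At^\kappa/\kappa!$. Then (7.6) gives the first relation in (5.1), and $A>0$.

Proposition 7.2 also gives $\mu(-sr)/\mu(-r)\to s^{\kappa-\alpha}$ uniformly for $s\in[0,1]$, as $r\downarrow0$. Hence
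$$I_-^\alpha(\chi M\mu)(-r)\sim M(0)\,\mu(-r)\,r^\alpha\,\frac{\Gamma(\kappa-\alpha+1)}{\kappa!}.$$
Comparison with (7.6) yields
$$M(0)\mu(-r)\sim(-1)^{\kappa+1}\frac{A\,r^{\kappa-\alpha}}{\Gamma(\kappa-\alpha+1)}.$$
Since $\mu\ge0$, the integer $\kappa$ is odd. This proves (iii).

### 7.5. Proof of Theorem 5.1(iv): several constraints

Let $\mathcal I=\mathcal I(0)$ and $\mathcal B=\mathcal A(0)\setminus\mathcal I$. The vectors $c_i$, $i\in\mathcal B$, are independent. Choose linear coordinates $x=(x^1,x^2)$ with $x^2=(c_i\cdot x)_{i\in\mathcal B}$, and dual coordinates $p=(p^1,p^2)$.

Near $0$ we have $x^2=\psi(t)$, which is analytic. Hence
$$F^2(t,x^1,\psi(t),p^1,p^2)=D_+^\alpha(x^2-x_0^2)(t),$$
and the right side is an analytic function of $t$. Since $\partial_{p^2}F^2=-M_{\mathcal{BB}}$ is invertible, $p^2$ is an analytic function of $(t,x^1,p^1)$.

The equation for $p^1$ does not contain $\mu_{\mathcal B}$. After substitution, $(x^1,p^1,\mu_{\mathcal I})$ therefore satisfies (H) with the constraints in $\mathcal I$. Implicit differentiation shows that its matrix is
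$$M_{\mathcal{II}}-M_{\mathcal{IB}}M_{\mathcal{BB}}^{-1}M_{\mathcal{BI}},$$
which is positive definite.

If $\mathcal I=\emptyset$, Lemma 4.1 shows that $(x^1,p^1)$ is analytic. Then so are $x,p,u$ and $\mathfrak m=D_-^\alpha p$, and hence so is $\mu_{\mathcal B}$.

If $\mathcal I\ne\emptyset$, Section 7.3 shows that $(y_{\mathcal I},\mu_{\mathcal I})$ has no zero in a punctured neighborhood of $0$. There $\mathcal I(t)\subset\mathcal I$, and the inclusion is strict by (7.5). This completes the proof of Theorem 5.1. □

## 8. Conclusions

For regular extremals of analytic Caputo problems, the multiplier of the running constraints has a continuous density at interior times. With one active constraint at a time, the contact set is locally a finite union of intervals and points, and every entry or exit obeys (5.1). A locally finite arc structure is thus a consequence of the optimality system.

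Three questions remain open here. The first is finiteness near simultaneous junctions of several constraints. The second is analyticity along boundary arcs of a constraint that is not affine. The third is the behavior at the endpoints of the horizon and at times when a control bound is active.

## Appendix

### A. Proof of Theorem 3.1

#### A.1. The adjoint is bounded

Let $J=(t_1,t_2)$ be a short interval containing $\tau$. Restrict $\mu$ to $J$, and put $\nu=I_-^\alpha\mu$. Almost everywhere in $J$,
$$p-g^\top\nu=\mathcal C+I_-^\alpha(\mathbb 1_J\,\partial_x\mathcal H^\top)+p_0,\qquad\mathcal C(t)=\int_{r>t}k(r-t)(g(r)-g(t))^\top\mu(dr).\tag{A.1}$$
Here $p_0$ is smooth in $J$ and $|p_0|\le Ck(t_2-t)$. Since $g\in C^\alpha$ and $\mu\ge0$, we have $|\mathcal C|\le C|J|^\alpha|\nu|$.

Assumption 3.2(ii) gives $\partial_u\mathcal H=0$, so $\partial_uf^\top p$ is bounded. By Assumption 3.2(iii), $|\nu|\le C(1+|p-g^\top\nu|)$. For short $J$ we can absorb $\mathcal C$, and obtain
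$$|p|+|\nu|\le C\big(k(t_2-t)+I_-^\alpha(\mathbb 1_J|p|)\big).$$
Iterating this inequality gives $|p|+|\nu|\le Ck(t_2-t)$. Shrink $J$ and redefine $\mu$ and $\nu$ accordingly. Then $p\in L^\infty(J)$. By lower semicontinuity, $\nu$ is bounded at every point of $\mathbb R$.

#### A.2. The control belongs to $H^1$

We use difference quotients. Write $\Delta=\Delta_h$, and use $\Delta f$ and $\Delta\partial_x\mathcal H$ for increments along the extremal. Add Assumption 3.2(i) at $t$, with $v=u(t+h)$, to the same inequality at $t+h$, with $v=u(t)$. This gives
$$\Delta p\cdot\big(f(t,x(t),u(t+h))-f(t,x(t),u(t))\big)\le-2c|\Delta u|^2+C(h+|\Delta x|)|\Delta u|.$$
Expand the rest of $\Delta f$ to first order in $(h,\Delta x)$, and use
$$\Delta\partial_x\mathcal H=\Delta p^\top\partial_xf+O(h+|\Delta x|+|\Delta u|).$$
The terms $\Delta p\cdot\partial_xf\,\Delta x$ cancel. Since $p$ is bounded,
$$\Delta p\cdot\Delta f-(\Delta\partial_x\mathcal H)\Delta x\le-c|\Delta u|^2+C(h^2+|\Delta x|^2)+h\,\Delta p\cdot\partial_tf.\tag{A.2}$$

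Let $0\le\chi\le1$ be a cutoff that equals $1$ near $\tau$ and is supported in an interval of small length $\rho$. Put $\mathsf u=\|\chi\Delta u\|_2$. Below, only the constants $C_\chi$ depend on $\chi$.

Apply Lemma 2.1 with $a=\chi$, followed by the Cauchy–Schwarz inequality with the weight $k$. Since $\nu$ is bounded,
$$\int|\chi\Delta x|^2\,d\mathfrak n\le C\rho^\alpha\|\chi\Delta f\|_2^2+C_\chi h^2,$$
where $\mathfrak n$ is Lebesgue measure or any translate of $|\mu|$. We have $|\Delta f|\le C(h+|\Delta x|+|\Delta u|)$, so for small $\rho$,
$$\int|\chi\Delta x|^2\,d\mathfrak n\le C\rho^\alpha\mathsf u^2+C_\chi h^2.\tag{A.3}$$

Next, Lemma 2.1 with $a=\chi^2$ and Fubini's theorem give
$$\int\chi^2\big(\Delta p\cdot\Delta f-(\Delta\partial_x\mathcal H)\Delta x\big)\,dt=\int\chi^2\Delta x\cdot\Delta(g^\top\mu)-\int\Delta p\cdot R\,dt.\tag{A.4}$$
Moving the difference from $p$ to the other factor, we find
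$$\Big|\int\Delta p\cdot R\,dt\Big|+\Big|h\int\chi^2\Delta p\cdot\partial_tf\,dt\Big|\le C_\chi h(h+\mathsf u).$$
The measure term in (A.4) equals
$$-\sum_i\int\Big[\chi^2(t)\,g_i(t)\big(x(t+h)-x(t)\big)+\chi^2(t-h)\,g_i(t)\big(x(t-h)-x(t)\big)\Big]\mu_i(dt).$$
On $\operatorname{supp}\mu_i$ the constraint is active, so feasibility gives
$$g_i(t)\big(x(t\pm h)-x(t)\big)\le\mp h\,\partial_tG_i+C\big(h^2+|x(t\pm h)-x(t)|^2\big).$$
By (A.3), the measure term is at least $-C\rho^\alpha\mathsf u^2-C_\chi h^2$. Combining these estimates with (A.2), we obtain
$$c\,\mathsf u^2\le C\rho^\alpha\mathsf u^2+C_\chi h(h+\mathsf u).$$
For small $\rho$ this gives $\mathsf u\le C_\chi h$. Thus $u\in H^1\subset C^{1/2}$ near $\tau$.

#### A.3. Hölder bounds

Split the integral defining $\Delta\mathcal C(t)$ at $r=t+2h$. This gives $|\Delta\mathcal C|\le Ch^\alpha\sup|\nu|$. By (A.1), $p-g^\top\nu\in C^\alpha$ near $\tau$. Solving $\partial_u\mathcal H=0$ for $\nu$, we conclude that $\nu,p\in C^\delta$ near $\tau$.

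Let $\phi$ be a standard bump of width $\rho$ that equals $1$ on $[t-\rho,t+\rho]$. Then
$$\int\phi\,d\mu=\int(\nu(r)-\nu(t))\,D_+^\alpha\phi(r)\,dr,\qquad|D_+^\alpha\phi(r)|\le C\rho\,(\rho+|r-t|)^{-1-\alpha}.$$
Since $\delta<\alpha$, this proves (3.2). □

### B. Entire solutions

Let $M$ be a constant symmetric positive definite matrix. An *entire solution* is a pair $(y,\mu)$ on $\mathbb R$ with the following properties: $y\ge0$ is continuous and of polynomial growth, $\mu\ge0$ is a Radon measure, and for some $N$,
$$y\cdot\mu=0,\qquad\partial^N\Lambda y=M\,\partial^N\mu .$$
It is *homogeneous of degree* $\gamma$ if $y$ and $\mu$ are positively homogeneous of degrees $\gamma$ and $\gamma-2\alpha$.

**Lemma B.1.** *There is a locally finite set $\Sigma(M)\subset[0,\infty)$ such that every entire solution has the following properties.*

(i) *Suppose that $\mu$ is continuous, that $Q(r)\le\max(r^{\gamma-\epsilon},r^{\gamma+\epsilon})$ for all $r>0$, and that $\Sigma(M)\cap[\gamma-\epsilon,\gamma+\epsilon]\subset\{\gamma\}$. Then $(y,\mu)$ is homogeneous of degree $\gamma$. If the pair vanishes at $1$ or at $-1$, it vanishes identically.*

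(ii) *Suppose that $N=1$, that $y=O(|t|^\gamma)$ at infinity with $2\alpha<\gamma<2\alpha+1$, and that $\Sigma(M)\cap(2\alpha,\gamma]=\emptyset$. Then $y$ is constant.*

*Proof. Step 1: extension.* Put $\varrho=\eta^{1-2\alpha}$ on the half-plane $\eta>0$. We use the following result of [16]. Convolution of a bounded continuous function $v$ with the normalized kernel
$$P(t,\eta)=c\,\eta^{2\alpha}(t^2+\eta^2)^{-\alpha-1/2}$$
solves $\operatorname{div}(\varrho\nabla V)=0$ with trace $v$. Its flux $-\lim_{\eta\downarrow0}\varrho V_\eta$ equals $d_\alpha\Lambda v$ in distributions, where $d_\alpha>0$.

For large $|r|$, expand
$$P(t-r,\eta)=|r|^{-1-2\alpha}\sum_{j\ge0}r^{-j}P_j(t,\eta).$$
Each $P_j$ is a homogeneous solution of degree $j+2\alpha$ with zero trace. Its flux is a nonzero multiple of $t^j$. Subtract the terms with $j<N$ for $|r|>1$, and integrate against $y$. The result has trace $y$, and its flux differs from $d_\alpha M\mu$ by a polynomial of degree less than $N$. Adding multiples of the $P_j$ gives a continuous solution $V$ of polynomial growth, with trace $y$ and flux $d_\alpha M\mu$. In case (ii), $V=O(|(t,\eta)|^\gamma)$ at infinity.

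On the target space use the inner product $\langle v,v'\rangle=v^\top M^{-1}v'$ and its norm. Mollify $V$ in $t$, and apply Green's formula with a cutoff to the difference of two mollifications. They converge locally uniformly and their fluxes have locally bounded mass. Hence they converge in $H^1_{\rm loc}(\varrho)$ up to the boundary. Since $\mu\ge0$ and $y\cdot\mu=0$, we obtain
$$\int\varrho\,\big\langle\nabla V,\nabla(\phi(\widetilde V-V))\big\rangle\ge0\tag{B.1}$$
for all $0\le\phi\in C_c^\infty(\mathbb R^2)$ and all $\widetilde V\in H^1_{\rm loc}(\varrho)$ with nonnegative trace. Thus $V$ locally minimizes the weighted Dirichlet energy in this class.

*Step 2: frequency.* Suppose that $V\ne0$. Use polar coordinates $(r,\vartheta)$, half-discs $B_r^+$, and the measure $d\varpi=\sin^{1-2\alpha}\vartheta\,d\vartheta$. Define
$$H(r)=\int_0^\pi|V|^2\,d\varpi,\qquad D(r)=r^{2\alpha-1}\int_{B_r^+}\varrho|\nabla V|^2,\qquad\mathcal N=D/H .$$
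The variations $(1+s\phi)V$ and radial changes of variables preserve the constraint. They give, respectively,
$$D=\int\langle V,rV_r\rangle\,d\varpi,\qquad rD'=2\int|rV_r|^2\,d\varpi .$$
In particular $H>0$, because $V$ is analytic in the open half-plane. Moreover,
$$r(\log H)'=2\mathcal N,\qquad r\mathcal N'=\frac2H\int|rV_r-\mathcal NV|^2\,d\varpi\ge0.\tag{B.2}$$
By polynomial growth, the limits $\mathcal N_0\le\mathcal N_\infty$ at $0$ and $\infty$ are finite.

The maps $V_R=V(R\,\cdot)/H(R)^{1/2}$ are bounded in $H^1_{\rm loc}(\varrho)$. As $R\to0$ or $R\to\infty$, a subsequence converges to some $\overline V$, weakly in that space and strongly in $L^2_{\rm loc}(\varrho)$. Taking $\widetilde V=\overline V$ in (B.1) for $V_R$ shows that the gradients converge strongly. So $\overline V$ is a nonzero solution of (B.1) with constant frequency. By (B.2), it is homogeneous of degree $\mathcal N_0$ or $\mathcal N_\infty$, respectively.

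*Step 3: homogeneous solutions.* If $r^e\psi(\vartheta)$ solves (B.1), then
$$-(\sin^{1-2\alpha}\vartheta\;\psi')'=e(e+1-2\alpha)\sin^{1-2\alpha}\vartheta\;\psi.\tag{B.3}$$
The weight and its reciprocal are integrable, so this Sturm–Liouville equation is regular. The trace and the flux at either endpoint therefore determine $\psi$.

At each endpoint and for each $i$, either $\psi_i$ vanishes or the $i$-th component of $M^{-1}$ times the flux vanishes. Each choice of these alternatives defines a self-adjoint problem with compact resolvent. There are finitely many choices, so the degrees $e\ge0$ of nonzero solutions form a locally finite set $\Sigma(M)$. It contains $\mathcal N_0$ and $\mathcal N_\infty$.

*Step 4: proof of* (i). The traces and fluxes of $V_R$ converge in distributions. Those of $\overline V$ do not both vanish on $(0,1)$. Hence $Q(R)\ge cH(R)^{1/2}$ along the subsequences of Step 2. By (B.2),
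$$\gamma-\epsilon\le\mathcal N_0\le\mathcal N_\infty\le\gamma+\epsilon.$$
Both limits thus equal $\gamma$, and $V$ is homogeneous. The last assertion of (i) follows from Step 3.

*Step 5: proof of* (ii). Here $\mathcal N_\infty\le2\alpha$, so $H(R)^{1/2}=O(R^{2\alpha})$. If $\mathcal N_\infty<2\alpha$, then $H(R)^{1/2}=o(R^{2\alpha})$.

If $\mathcal N_\infty=2\alpha$, take the Wronskian of the profile of $\overline V$ with the solution $\sin^{2\alpha}\vartheta$ of (B.3). It gives $\psi(0)+\psi(\pi)=0$. Both vectors are nonnegative, so both vanish. Then $\overline V$ is a constant vector times $\eta^{2\alpha}$, and $\partial_t\overline V=0$.

Fix $h\in(0,1)$ and put $Z=V(t+h,\eta)-V(t,\eta)$. In both cases,
$$\text{the }\varrho\text{-weighted mean of }|Z|\text{ over }B_R^+\text{ is }o(R^{2\alpha-1})\tag{B.4}$$
along a sequence $R\to\infty$.

Let $v=(1+|Z|^2)^{1/2}$. Test (B.1) for $V$ with $V+Z/v$, and test it for the translate $V+Z$ with $V+Z-Z/v$. Both competitors are convex combinations of admissible maps. Adding the inequalities gives
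$$\int\varrho\,\nabla v\cdot\nabla\phi+\int\varrho\,\phi\,\frac{|\nabla Z|^2}{v^3}\le0 .$$
If $Z$ is not constant, radial test functions yield
$$\frac d{dr}\int(v-1)\,d\varpi\ge cr^{2\alpha-2}$$
for large $r$. Then $\int(v-1)\,d\varpi\ge cr^{2\alpha-1}$ for large $r$. This contradicts (B.4), since $0\le v-1\le|Z|$.

Hence $Z$ is constant for every $h$. So $y$ is affine, and being nonnegative it is constant. □

### C. Technical lemma

**Lemma C.1.** *Let $M_0$ be symmetric and positive definite, and let $0<\delta<1$. There are $\sigma,\epsilon_0,C>0$ with the following property.*

*Let $y\in L^\infty(\mathbb R)$ be $C^\alpha$ on $(-2,2)$, and let $\mu$ be a finite measure on $(-2,2)$, with $y,\mu\ge0$ and $y\cdot\mu=0$. Suppose that* (4.6) *holds on $(-1,1)$, with the integral taken over $(-2,2)$. Suppose also that $\|M-M_0\|_{C^\delta}\le\epsilon_0$ and that $C_0,C_1\le\epsilon_0$ in* (2.1). *Then*
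$$\|y\|_{C^{2\alpha+\sigma}(-\frac14,\frac14)}+\|\mu\|_{C^\sigma(-\frac14,\frac14)}\le C\big(\|y\|_\infty+|\mu|((-2,2))+\|b\|_{C^1(-1,1)}\big).$$

*Proof.* Normalize the last bracket to be at most $1$. Consider the finitely many matrices $M'$ that are principal submatrices of $M_0$, or Schur complements of these. Choose $\sigma\in(0,\delta)$ so that $\gamma=2\alpha+\sigma\in(0,2)\setminus\{1\}$ and $\Sigma(M')\cap(2\alpha,\gamma]=\emptyset$ for all such $M'$.

Let $\operatorname{osc}(t,r)$ be the uniform distance, on $[t-r,t+r]$, from $y$ to the polynomials of degree less than $\gamma$.

*Step 1: averages of $\mu$.* Let $|t|<1$, $r>0$ and $B\ge(1-|t|)^{-1}$. Suppose that $\operatorname{osc}(t,\rho)\le B\rho^\gamma$ for all $\rho\ge r$. Summing over dyadic scales shows that a best polynomial $\mathsf p$ at scale $r$ satisfies
$$|(y-\mathsf p)(t+s)|\le CB(r+|s|)^\gamma\qquad(s\in\mathbb R).\tag{C.1}$$
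We claim that
$$\mathsf A:=\sup_{\rho\ge r}\rho^{-1}|\mu|([t-\rho,t+\rho])\le CB.\tag{C.2}$$
For $\rho\ge(1-|t|)/4$, the bound follows from the total mass.

For smaller $\rho$, test (4.6) with a standard bump $\phi_\rho$ that has unit mass, is even about $t$, and is at least $c/\rho$ on $[t-\rho,t+\rho]$. The function $\Lambda\phi_\rho(t+s)$ is even in $s$, has integral zero, and is $O((\rho+|s|)^{-1-2\alpha})$. Using (C.1) for $|s|\le1$ and boundedness for $|s|>1$, we get $|\int y\,\Lambda\phi_\rho|\le CB$. The terms containing $M-M_0$ or $L$ are $O(\epsilon_0\mathsf A)$. Since $\mu\ge0$, it follows that $\mathsf A\le CB+C\epsilon_0\mathsf A$. This proves (C.2).

*Step 2: rescaling.* For $0<\varsigma\le1$, put
$$d(t)=(1-|t|)^{1/\alpha},\qquad\mathsf w(s)=\max(s^\gamma,\varsigma s^\alpha),\qquad\Theta=\sup_{|t|<1,\ r>0}\frac{\operatorname{osc}(t,r)}{\mathsf w(r/d(t))}.$$
This supremum is finite because $y\in C^\alpha$. We show that it is bounded independently of $\varsigma$ and of the solution, provided that $\epsilon_0$ is small.

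Otherwise there is a sequence of solutions and parameters with $\epsilon_0\to0$ and $\Theta_j\to\infty$. Choose $t_j,r_j$ at which the quotient is at least $\Theta_j/2$, and put $e_j=\Theta_j\mathsf w(r_j/d(t_j))$. Then $e_j\le2$, so $r_j/d(t_j)\to0$. Define
$$y_j(s)=e_j^{-1}y(t_j+r_js),\qquad\mu_j(s)=e_j^{-1}r_j^{2\alpha}\mu(t_j+r_js),$$
where the second formula is understood in distributions.

For centers in any fixed bounded set and large $j$, the oscillation of $y_j$ at scale $\rho$ is at most $4\max(\rho^\gamma,\rho^\alpha)$. Step 1 applies with $B_j=e_jr_j^{-\gamma}$. After passing to a subsequence, there are therefore polynomials $\mathsf p_j$ of degree less than $\gamma$ such that
$$y_j-\mathsf p_j\to\tilde y\ \text{ locally uniformly},\qquad|y_j-\mathsf p_j|\le C(1+|s|)^\gamma .$$
The oscillation of $\tilde y$ on $[-1,1]$ is at least $1/2$.

Fix $R>1$. On $[t_j-Rr_j,t_j+Rr_j]$, the perturbation
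$$(M-M(t_j))\mu+\int L\,d\mu+b$$
differs from a constant by at most $C_RB_jr_j^\delta$ in mean. This follows from (C.2), using the bound on $L$ for nearby $r$ and the bound on $\partial_tL$ for distant $r$. After rescaling, the error is $C_Rr_j^{\delta-\sigma}\to0$. Hence there are constant vectors $\mathsf c_j$ such that $\mu_j-\mathsf c_j\to\tilde\mu$ in distributions, and
$$\partial\Lambda\tilde y=M_0\tilde\mu'.\tag{C.3}$$

*Step 3: the limit.* Along a further subsequence, each index $i$ belongs to one of three classes.

- *Class $\mathsf F$: the coefficients of $\mathsf p_{j,i}$ tend to infinity in norm.* Since $y_{j,i}\ge0$, the normalized polynomials tend to a positive constant. Thus $y_{j,i}\to\infty$ locally uniformly, and $\mu_{j,i}$ eventually vanishes on each bounded interval. So $\tilde\mu_i'=0$.
- *Class $\mathsf B$: $\mathsf p_{j,i}$ converges and $\mathsf c_{j,i}\to+\infty$.* Every open interval eventually meets $\operatorname{supp}\mu_{j,i}$. Thus $y_{j,i}\to0$, and $\partial\Lambda\tilde y_i=0$.
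- *Class $\mathsf C$: both $\mathsf p_{j,i}$ and $\mathsf c_{j,i}$ converge.* Then $y_{j,i}$ converges locally uniformly and $\mu_{j,i}$ converges weakly as a measure. The limits are nonnegative and complementary.

These classes are exhaustive, because $\mu_j\ge0$ bounds $\mathsf c_j$ from below. Eliminating $\tilde\mu'_{\mathsf B}$ from (C.3), we see that the limits in class $\mathsf C$ form an entire solution with $N=1$ for
$$M'=(M_0)_{\mathsf{CC}}-(M_0)_{\mathsf{CB}}\big((M_0)_{\mathsf{BB}}\big)^{-1}(M_0)_{\mathsf{BC}}.$$
Lemma B.1(ii) gives $\tilde\mu'_{\mathsf C}=0$, and hence $\tilde\mu'_{\mathsf B}=0$. Then $\partial\Lambda\tilde y=0$, so $\tilde y$ is a polynomial of degree less than $\gamma$. This contradicts Step 2, and $\Theta$ is bounded.

Letting $\varsigma\downarrow0$ bounds $y$ in $C^\gamma(-3/4,3/4)$. Step 1, with $r\downarrow0$, then bounds $\mu$ in $L^\infty(-1/2,1/2)$. It follows that $\Lambda y$ and $\int L\,d\mu$ are bounded in $C^\sigma(-1/4,1/4)$. Equation (4.6) gives the same bound for $\mu$. □
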